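\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{insight}{Insight}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{What If Parking Is Uncertain? A Constant-Factor Policy for Last-Mile Delivery with Independent Parking Conditions and Proportional Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delivery driver learns how hard it is to park at a location by going there and looking. We study the Capacitated Delivery Problem with Parking under this uncertainty. Each location has a random parking time and a hidden vacancy probability, both fixed for the day, and a vacancy is lost if it is not taken at once. We assume that these conditions are independent across locations with known finite distributions, that one location always has room, and that driving times are a fixed fraction of walking times in an arbitrary metric. We give a policy, with each decision computed in polynomial time, whose expected completion time is within an absolute constant of that of the best adaptive policy. The bound holds for every carrying capacity, and even against a driver who may keep every vacancy that she finds. The constant is large. To our knowledge, earlier constant-factor results of this kind either charge no travel for inspecting a location or have no customers to connect to the chosen locations. We also show that grouping the $n$ customers into stops in advance can lose a factor of order $n$. With $k$ types of day, and driving times within a factor $\kappa$ of proportional, our guarantee is $O(\kappa k)$.
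\end{abstract}

\section{Introduction}

The field studies quoted by \cite{RCT} put the average search for a delivery parking space at about six minutes in Seattle, and report values from 3 to 60 minutes within New York City. Motivated by such figures, they analyze the Capacitated Delivery Problem with Parking (CDPP). A driver chooses where to park, which customers to serve on foot from each stop, and in what order to drive. Their experiments show that accounting for search time can shorten urban tours considerably.

The CDPP treats every search time as a known number, and \cite{RCT} leave stochastic parking as an open direction. Uncertainty changes the nature of the problem. A driver who finds a block full can circle again, try another street, or give up the stop and serve its customers from elsewhere. How long she should persist depends on how many customers will use the stop. That number depends on the outcomes of other searches, some of which have not yet taken place. A solution is therefore a policy for a partially observed decision process with exponentially many states.

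We show that this process can be approximated within a constant factor. Our standing assumptions are that conditions are independent across locations and fixed for the day, that one location always has room, and that driving times are proportional to, and no larger than, walking times. The contributions are as follows.
\begin{itemize}
\item We give an efficiently computable policy within an absolute constant of the best adaptive policy, for every metric and every carrying capacity (Theorem \ref{main}). The proof gives the constant $1.6\times10^5$. It settles the order of approximability and is not a practical performance estimate.
\item The guarantee holds against a driver who may return to any vacancy that she has seen, although our policy never does so.
\item We show that the deterministic CDPP is exact when the day's conditions are known (Claim \ref{known}). When they are not, every policy that groups the $n$ customers into stops in advance can be worse by a factor $n/9$ (Claim \ref{fixed}).
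\item We extend the guarantee to one-way streets and to correlation through a hidden type of day. The loss is linear in the distortion of driving times and in the number of types (Theorem \ref{robust}).
\end{itemize}

Section \ref{lit} discusses earlier work, and Section \ref{model} states the model and the main theorem. Section \ref{det} compares the model with the deterministic CDPP. Section \ref{policy} builds the policy, Section \ref{relax} relaxes the assumptions, and Section \ref{concl} concludes. All proofs are in Appendix \ref{proofs}.

\section{Literature Review}\label{lit}

The deterministic CDPP is a location-routing problem with an additional tour through the open facilities. Constant factors are known for capacitated location-routing \citep{HKM} and for a related network design problem \citep{RS}. When driving is no slower than walking, the additional tour costs only a constant times the optimum. These algorithms need the opening costs as input. Here, learning them all may take far longer than the optimal tour.

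Work on parking search goes back to \cite{MM}. Network models are studied by \cite{Tang}, \cite{Friedrich} and \cite{Hickert}, and learning during the search by \cite{ABT}. In these papers a driver needs one space near one destination, so the question of which customers share a stop does not arise.

The closest results concern optimization with costly information, which begins with \cite{Weitzman}. \cite{Singla} gives a $1.861$-approximation for facility location with independent opening costs, each revealed for a fixed fee. There is no travel between inspections. \cite{JLLS} and \cite{LiLiu} charge metric travel and obtain constant factors for selecting any $k$ locations, the latter with a general Markov chain at each location. There are no customers, so it does not matter where the selected locations lie. Our problem has both features, together with capacitated walking tours and vacancies that disappear. We know of no earlier constant factor even for unit capacity and permanent vacancies.

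We borrow several tools. Reducing a search to orienteering through a Lagrangian relaxation follows \cite{GM}. Comparing with the optimum conditionally on the observed history is standard in adaptive covering \citep{INZ}. Our budgets, and the descent to smaller balls, are modeled on \cite{MP}. We also use the moats of \cite{GW}, the radial bound and tour splitting of \cite{HRK}, and random aggregation of demand as in \cite{GKR}. The main new element is a scouting procedure that coordinates searches at all scales in one drive and pays for them with the searches that it declines to make.

\section{The Stochastic CDPP}\label{model}

\subsection{Problem Description and Notation}\label{notation}

There is a depot $0$, a set $C$ of $n$ customers, and a finite set $\Pi$ of parking locations. Walking times $W$ on these points are symmetric and satisfy the triangle inequality. Zero distances are allowed, but not every customer is at the depot. Driving times are $D=\gamma W$ for some $0<\gamma\le1$, as in the grid analysis of \cite{RCT}. Distance always refers to $W$. We picture every pair of points as joined by a segment of length $W$, along which travel is continuous.

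Each customer receives one package, and a load carried on foot is limited in number, weight and volume. The \emph{size} $a_j\le1$ of package $j$ is the largest fraction of any of the three limits that it uses. Thus a set of total size at most $1$ can be carried, and a set that can be carried has total size at most $3$. Loading time is the same for all solutions and is omitted.

The \emph{state of the day} is $\omega=(p_i,\theta_i)_{i\in\Pi}$, with $p_i\ge0$ and $\theta_i\in[0,1]$. The pairs are independent, and each has a finite distribution listed in the input. One location $i_0$, the \emph{garage}, has $\theta_{i_0}=1$ with certainty. It may be arbitrarily distant or slow. The driver has three actions.
\begin{itemize}
\item \emph{Drive} to any point. On arriving at a location $i$ she observes $p_i$. She never observes $\theta_i$.
\item \emph{Look} for a space at the current location $i$. This takes a known time $s_i\ge0$. Given $\omega$, it finds a vacancy with probability $\theta_i$, independently of all other looks.
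\item \emph{Park}, immediately after a successful look at $i$. This takes time $p_i$. She may then walk any number of closed loops from $i$, each with one load.
\end{itemize}
For example, $\theta_i=1$ and $s_i=0$ give a random search time seen on arrival, while $\theta_i\in\{0,1\}$ describes a loading zone that may be closed all day. In general, failed looks teach the driver that the block is crowded.

A \emph{policy} chooses each action from the observations so far, possibly at random. Almost surely, after finitely many actions, it must have served all customers and returned to its start at the depot. A \emph{holding policy} may in addition park at any location where an earlier look succeeded. Every policy is a holding policy.

\subsection{Main Result}

\begin{theorem}\label{main}
In the model of Section \ref{notation}, there is a randomized policy whose expected completion time is at most $\alpha=1.6\times10^5$ times that of every holding policy. Each of its decisions is computed in time polynomial in the input size and the number of looks made so far.
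\end{theorem}

With a free, certain space at each customer, the problem is the metric Traveling Salesman Problem. Hence $\alpha$ cannot be brought arbitrarily close to $1$ unless P$=$NP \citep{PY}.

\section{When Is the Deterministic Model Enough?}\label{det}

If the only uncertainty is the result of each look, averaging loses nothing.

\begin{claim}\label{known}
If $\omega$ is known, the least expected completion time of a policy equals the optimal value of the CDPP with search times $p_i+s_i/\theta_i$ on the locations with $\theta_i>0$.
\end{claim}

When $\omega$ is unknown, a natural approach is to solve a deterministic CDPP and let the driver move each planned stop as needed. Call a policy \emph{pre-clustered} if it partitions $C$ before leaving the depot and parks separately for each part, serving that part from that stop. Its searches, its parking locations and the order of its stops may all be adaptive.

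\begin{claim}\label{fixed}
For every $n\ge2$ there is an instance in which some policy has expected completion time at most $9$, while every pre-clustered policy has expected completion time at least $n$.
\end{claim}

\begin{insight}
Randomness in individual looks can be replaced by an average. Uncertainty about the day's conditions can make it necessary to regroup customers during the tour.
\end{insight}

\section{The Policy}\label{policy}

Let $\Delta>0$ be the driving length of a minimum spanning tree of $C\cup\{0\}$. Doubling the tree gives a \emph{master tour} with driving time at most $2\Delta$. Our policy follows this tour three times. It scouts on the first two passes and delivers on the third.

For the analysis, fix a holding policy $\pi$ with finite expected completion time. Run it on the same $\omega$ as ours, with its own independent looks and random choices. Let $A$ be its time spent driving, looking and parking, let $B$ be its walking time, and let $T=A+B$. Its route and loops form a closed walk through the depot and all customers. Since $\gamma\le1$,
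\begin{equation}\label{delta}
\Delta\le T.
\end{equation}

\subsection{Searching One Neighborhood}

Fix a customer $c$, a radius $r>0$ and a budget $\beta\ge2r$. Let $U(c,r)$ be the set of locations within distance $r$ of $c$. Let $\mu(c,r)$ be the time that $\pi$ spends driving, looking or parking at distance less than $2r$ from $c$. We say that $\pi$ is \emph{cheap} on $(c,r,\beta)$ if it parks in $U(c,r)$ and $\mu(c,r)\le\beta$.

A \emph{search} for $(c,r,\beta)$ is a deterministic rule for driving and looking that starts and ends at $c$, uses only its own observations, and always takes at most $10\beta$. It \emph{succeeds} if it finds a vacancy at some $i\in U(c,r)$ with $p_i\le\beta$.

\begin{lemma}\label{search}
Given $(c,r,\beta)$ and independent distributions of the pairs $(p_i,\theta_i)$, a polynomial-time procedure either returns a search that succeeds with probability at least $1/27$, or \emph{refuses}. If it refuses, every holding policy is cheap on $(c,r,\beta)$ with probability at most $1/2$.
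\end{lemma}

We always apply Lemma \ref{search} to the distribution of $\omega$ given our history $H$. The pairs remain independent given $H$, because the likelihood factors over locations. At each location we discard the values that contradict the observed $p_i$ and reweight the others by $\theta_i^{\,\text{successes}}(1-\theta_i)^{\text{failures}}$. Given $\omega$, the run of $\pi$ is independent of $H$. A refusal at history $H$ therefore implies
\begin{equation}\label{cert}
\Pr(\pi\text{ is not cheap on }(c,r,\beta)\mid H)\ge\tfrac12 .
\end{equation}

\subsection{Coordinating the Searches}

Put $t_h=2^h\Delta/n$ for $h\ge0$. Let $\Lambda$ be the sum of the diameter of $\{0\}\cup C\cup\Pi$, the time $s_{i_0}$, and the largest possible value of $p_{i_0}$.

A \emph{hierarchy} is a rooted forest whose nodes are called \emph{requests}. A request $v$ has a nonempty set $K_v\subseteq C$, a radius $r_v$ and a charge $y_v$. It asks for parking within about $r_v$ of $K_v$. Writing $Y_v$ for the total charge of the proper descendants of $v$, we require the following.
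\begin{enumerate}[(H1)]
\item $r_v\in\{t_0,t_1,\dots\}$, $y_v\le r_v$ and $\diam K_v\le r_v$.
\item If $u$ is a child of $v$, then $K_u\subseteq K_v$, $r_u\le r_v$ and $y_v=2y_u$.
\item If $v$ is not a leaf, then $r_v\le4Y_v$.
\item There are at most $n$ leaves, each with charge $t_0$. Each root is a nonleaf with radius at least $\Lambda$.
\end{enumerate}
The \emph{center} $c_v$ is the last customer of $K_v$ on the master tour. The budget of $v$ pools the charges of the nearby requests that are no larger:
\begin{equation}\label{budget}
\beta_v=2r_v+\sum_{x:\ r_x\le r_v,\ W(c_x,c_v)\le4r_v}y_x .
\end{equation}

Algorithm \ref{scout} marks some requests as \emph{refused} and some as \emph{sites}. A request is \emph{live} if it is not refused and all its children are. A request $v$ is \emph{covered} by a site $u$ if
\[
W(j,c_u)+r_u\le16r_v\quad\text{for some }j\in K_v .
\]
In that case every location in $U(c_u,r_u)$ is within $16r_v$ of $j$.

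\begin{algorithm}[h]
\caption{One scouting pass over a hierarchy}\label{scout}
\begin{algorithmic}[1]
\STATE Mark all leaves as refused.
\FOR{each nonleaf $v$, in the tour order of $c_v$, with descendants first in ties}
\STATE Advance along the master tour to $c_v$.
\WHILE{$v$ is live and not covered}
\STATE\label{descent} Set $u=v$. While some live $x$ has $r_x<r_u$ and $W(c_x,c_u)\le8r_u$, set $u=x$.
\STATE Apply Lemma \ref{search} to $(c_u,r_u,\beta_u)$. If it refuses, mark $u$ as refused.
\STATE Otherwise drive to $c_u$, run the search once, and drive back to $c_v$. If the search succeeded, store it, mark $u$ as a site, and call $v$ the \emph{trigger} of $u$.
\ENDWHILE
\ENDFOR
\STATE Complete the master tour.
\end{algorithmic}
\end{algorithm}

Let $R$ be the total charge of the refused requests at the end of the pass. Let $M$ be the total charge of the nonleaf requests $v$ that $\pi$ \emph{misses}, meaning that it never parks in $U(c_v,r_v)$. The next lemma bounds our radii and budgets by $R$, and bounds $R$ in terms of $\pi$.

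\begin{lemma}\label{scouting}
Algorithm \ref{scout} terminates almost surely, and then:
\begin{enumerate}[(a)]
\item no root is refused, and every request that is not refused is covered;
\item the radii of the live requests sum to at most $4R$, and so do the radii of the triggers;
\item the budgets of the sites sum to at most $17R$;
\item $\E R\le\Delta+2\,\E[A+M]$.
\end{enumerate}
No request becomes a site or a trigger twice. The hierarchy may depend on our history before the pass.
\end{lemma}

\subsection{Finding a Vacancy Again}

The vacancies found while scouting are gone by the third pass. To use a site $u$, the driver starts at $c_u$, repeats its stored search until it succeeds, and parks at once. If the first success was lucky, this may take very long. However, a search that succeeds with probability $\sigma$ needs $1/\sigma$ repetitions on average and was stored only with probability $\sigma$. The two factors cancel, as in the recurrence formula of \cite{Kac}.

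\begin{lemma}\label{time}
For one scouting pass, the expected total time of its detours and searches, and of the later repetitions and parking at its sites, is at most $12{,}653\,\E R$.
\end{lemma}

\subsection{Forming the Walking Routes}

Let $L\ge1$ be the least integer with $t_L\ge\Lambda$. Subscripts $1$ and $2$ on $R$ and $M$ refer to the two scouting passes.

\paragraph{First pass.} The first hierarchy ignores capacity. Its requests at level $0$ are the single customers. Its requests at level $h=1,\dots,L$ are the components of the graph on $C$ that joins customers at distance at most $t_h$. The parent of a request is the component containing it at the next level. A request $v$ at level $h$ has charge $t_h$, and its radius is the least $t_\ell$ with $t_\ell\ge\diam K_v+t_h$.

\begin{lemma}\label{first}
These requests form a hierarchy with $M_1\le2B$. After scouting it, one can compute a spanning forest $F$ of $C$, of walking length at most $2R_1$, in which every tree contains $K_z$ for some live request $z$.
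\end{lemma}

Call a tree of $F$ \emph{light} if its packages have total size at most $1$, and \emph{heavy} otherwise. Each light tree is one load. Assign it to a site covering one of its live requests.

\paragraph{Second pass.} List the customers of each heavy tree in depth-first order. Cut the list into \emph{bundles}, closing a bundle as soon as its size reaches $1$ and adding any remainder to the last bundle. Every bundle has size in $[1,3)$. In each bundle, draw a representative at random with probability proportional to size.

The second hierarchy has one path of requests for each representative $j$. The request at level $h=0,\dots,L$ has set $\{j\}$, and radius and charge both equal to $t_h$. Properties (H1)--(H4) are immediate. After scouting, each path has exactly one live request. Assign the bundle to a site covering it.

\paragraph{Third pass.} Follow the master tour. At the center of each site with assigned customers, repeat the stored search until it succeeds. Park, serve those customers on foot, and return to the center.

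\begin{lemma}\label{second}
We have $\E M_2\le3\,\E B$. Walking loops of total length at most $168R_1+640R_2$ can be computed for the third pass.
\end{lemma}

Adding the bounds of Lemmas \ref{scouting}--\ref{second} proves Theorem \ref{main}.

\begin{insight}
Under the assumptions of Section \ref{notation}, the right to keep every vacancy found improves the optimal expected completion time by at most a constant factor.
\end{insight}

\section{Relaxing the Assumptions}\label{relax}

One-way streets break proportionality, and weather or public events affect many locations at once. Both can be accommodated.

\begin{theorem}\label{robust}
Change the model of Section \ref{notation} in two ways. Driving times may be asymmetric, with $\gamma W\le D\le\kappa\gamma W$ for some $0<\gamma\le1$ and $\kappa\ge1$. The day has one of $k$ hidden types with known probabilities, and the pairs $(p_i,\theta_i)$ are independent given the type, with listed distributions. Then Theorem \ref{main} holds with factor $8\alpha\kappa k$, even against holding policies that are told the type.
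\end{theorem}

Some relation between $D$ and $W$ is needed even without uncertainty. Suppose that each customer has her own group of free locations, with walking time zero inside the group and prohibitive outside it. The vehicle must then find a shortest tour meeting every group. Within a factor of two, this is the group Steiner tree problem. That problem has no polynomial-time $\log^{2-\varepsilon}n$ approximation unless NP has quasi-polynomial Las Vegas algorithms \citep{HK}.

\section{Conclusions and Future Work}\label{concl}

With independent conditions and proportional travel times, uncertain parking leaves the CDPP approximable within a constant. It does change what a good solution must do. Stops may have to be merged during the day, and the effort spent on a search should reflect the nearby customers who could share it.

Our constant is large, and two full scouting passes would be unattractive in practice. A one-pass policy with a small guarantee is a natural next goal, as is a computational study. Our model also keeps each vacancy probability fixed for the day. It does not cover rush hours, or spaces that turn over slowly while the driver is elsewhere. We do not know whether a constant factor is possible with slow turnover, or when $D\le W$ is the only relation between driving and walking.

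\begin{thebibliography}{99}\small
\bibitem[Ankirchner et~al.(2026)]{ABT} S.~Ankirchner, H.~Bernburg, and M.~P. Thiel. Learning while searching in the continuous-time parking problem. arXiv:2611.36307, 2026.
\bibitem[Chekuri et~al.(2012)]{CKP} C.~Chekuri, N.~Korula, and M.~P\'al. Improved algorithms for orienteering and related problems. \emph{ACM Transactions on Algorithms}, 8(3), 2012.
\bibitem[Friedrich et~al.(2019)]{Friedrich} T.~Friedrich, M.~S. Krejca, R.~Rothenberger, et~al. Routing for on-street parking search using probabilistic data. \emph{AI Communications}, 32:113--124, 2019.
\bibitem[Goemans and Williamson(1995)]{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24(2), 1995.
\bibitem[Guha and Munagala(2009)]{GM} S.~Guha and K.~Munagala. Multi-armed bandits with metric switching costs. In \emph{ICALP}, 2009.
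\bibitem[Gupta et~al.(2003)]{GKR} A.~Gupta, A.~Kumar, and T.~Roughgarden. Simpler and better approximation algorithms for network design. In \emph{STOC}, 2003.
\bibitem[Haimovich and Rinnooy~Kan(1985)]{HRK} M.~Haimovich and A.~H.~G. Rinnooy~Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10(4), 1985.
\bibitem[Halperin and Krauthgamer(2003)]{HK} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, 2003.
\bibitem[Harks et~al.(2013)]{HKM} T.~Harks, F.~G. K\"onig, and J.~Matuschke. Approximation algorithms for capacitated location routing. \emph{Transportation Science}, 47(1), 2013.
\bibitem[Hickert et~al.(2026)]{Hickert} C.~Hickert, S.~Li, Z.~He, and C.~Wu. Probability-aware parking selection. arXiv:2601.00521, 2026.
\bibitem[Im et~al.(2016)]{INZ} S.~Im, V.~Nagarajan, and R.~van~der Zwaan. Minimum latency submodular cover. \emph{ACM Transactions on Algorithms}, 13(1), 2016.
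\bibitem[Jiang et~al.(2020)]{JLLS} H.~Jiang, J.~Li, D.~Liu, and S.~Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. In \emph{ITCS}, 2020. arXiv:1911.02506.
\bibitem[Kac(1947)]{Kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bulletin of the American Mathematical Society}, 53, 1947.
\bibitem[Li and Liu(2021)]{LiLiu} J.~Li and D.~Liu. Multi-token Markov game with switching costs. arXiv:2107.05822, 2021.
\bibitem[MacQueen and Miller(1960)]{MM} J.~MacQueen and R.~G. Miller, Jr. Optimal persistence policies. \emph{Operations Research}, 8:362--380, 1960.
\bibitem[Mettu and Plaxton(2003)]{MP} R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32(3), 2003.
\bibitem[Papadimitriou and Yannakakis(1993)]{PY} C.~H. Papadimitriou and M.~Yannakakis. The traveling salesman problem with distances one and two. \emph{Mathematics of Operations Research}, 18(1), 1993.
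\bibitem[Ravi and Sinha(2006)]{RS} R.~Ravi and A.~Sinha. Approximation algorithms for problems combining facility location and network design. \emph{Operations Research}, 54(1), 2006.
\bibitem[Reed et~al.(2021)]{RCT} S.~Reed, A.~M. Campbell, and B.~W. Thomas. Does parking matter? The impact of search time for parking on last-mile delivery optimization. arXiv:2107.06788, 2021.
\bibitem[Singla(2018)]{Singla} S.~Singla. The price of information in combinatorial optimization. In \emph{SODA}, 2018. arXiv:1711.00405.
\bibitem[Tang et~al.(2014)]{Tang} S.~Tang, T.~Rambha, R.~Hatridge, S.~D. Boyles, and A.~Unnikrishnan. Modeling parking search on a network using stochastic shortest paths with history dependence. \emph{Transportation Research Record}, 2014.
\bibitem[Weitzman(1979)]{Weitzman} M.~L. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3), 1979.
\end{thebibliography}

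\begin{appendices}
\section{Proofs}\label{proofs}

\subsection{Proof of Claim \ref{known}}
\begin{proof}
Following an optimal CDPP solution, and looking at each stop until a vacancy appears, attains the stated value.

Conversely, each look at $i$ succeeds with probability $\theta_i$ whatever the past. For $\theta_i>0$, the expected time that a policy spends looking at $i$ is thus $s_i/\theta_i$ times its expected number of successes there. Each stop at $i$ needs its own success. The expected completion time is therefore at least the expected cost of the realized route and loops when each stop is charged $p_i+s_i/\theta_i$. Merging repeated stops and shortcutting turns every realization into a CDPP solution of no greater cost.
\end{proof}

\subsection{Proof of Claim \ref{fixed}}
\begin{proof}
Place the customers at the leaves of a star with unit edges. Let $\gamma=1/n$, allow one package per load, and set all $s_i=0$. Each leaf has a location with $p_i=0$. It is closed ($\theta_i=0$) with probability $1/n$ and open ($\theta_i=1$) otherwise. The depot and the garage are at the center, and $p_{i_0}=n^n$.

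An adaptive policy inspects all leaves in time $2$. It then parks at every open leaf, with at most $2$ more units of driving. It serves the customers at closed leaves from one open leaf, or from the garage if there is none. Each such customer costs at most $4$ in walking, and their expected number is $1$. The garage contributes $n^{-n}n^n=1$. The total is at most $9$.

Now fix a partition into $\ell$ parts. When all leaves are closed, all $\ell$ stops are at the garage, which contributes $\ell$ in expectation. On any day, all but at most one customer of each part are at distance at least $1$ from its stop. The expected time is at least $\ell+2(n-\ell)\ge n$.
\end{proof}

\subsection{Proof of Lemma \ref{search}}
\begin{proof}
Write $U=U(c,r)$. For $i\in U$, a possible value $p$ of $p_i$, and $m\ge0$, let
\[
g_i(p,m)=\begin{cases}\E[\min\{1,m\theta_i\}\mid p_i=p]&\text{if }p\le\beta,\\0&\text{otherwise,}\end{cases}
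\qquad
b_i(p)=\max_{m\in\mathbb Z_{\ge0}}\Big\{g_i(p,m)-\frac{ms_i}{4\beta}\Big\}\ge0 .
\]
Let $m_i(p)$ be the smallest maximizer. The function $g_i(p,\cdot)$ is concave, piecewise linear and eventually constant, with breakpoints among the reciprocals of the possible positive values of $\theta_i$. Hence $m_i(p)$ is $0$ or a rounded breakpoint, and it can be computed in polynomial time.

Give location $i$ the prize $\bar b_i=\E\,b_i(p_i)$. Let $Z^*$ be the largest total prize on a closed drive from $c$ of duration at most $2\beta$. This is an orienteering problem in a symmetric metric, which has a polynomial-time $(2+\varepsilon)$-approximation \citep{CKP}; general prizes are handled by the usual scaling and rounding. So we can find such a drive with prize $Z\ge Z^*/3$. The procedure refuses if $Z<1/12$.

\emph{A refusal is correct.} We show that every holding policy $\pi$ is cheap with probability at most $1/4+Z^*$. This suffices, because a refusal implies $Z^*<1/4$. By conditioning on its random choices, we may take $\pi$ to be deterministic.

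Draw in advance the infinite sequence of look results at every location. Call $i$ \emph{acceptable} if $i\in U$ and $p_i\le\beta$. Let $\xi_i$ consist of $p_i$ and, if $i$ is not acceptable, its look results. The $\xi_i$ are independent.

Define a \emph{phantom run} by executing $\pi$ on the data $\xi$ and reporting a failure for every look at an acceptable location. End the run before any action that would raise $\mu(c,r)$ above $\beta$, or when $\pi$ prescribes no further action. Let $I$ be the set of locations of $U$ that it visits, and let $N_i$ be its number of looks at $i$. These are functions of $\xi$, and $\sum_{i\in I}N_is_i\le\beta$. If $N_i$ is infinite, then $s_i=0$, and we read the formulas as limits.

If $\pi$ is cheap, its real run includes a successful look at an acceptable location. The two runs take the same actions up to and including the first such look. Thus some acceptable $i\in I$ has a success among its first $N_i$ results. Given $\xi$, the results at an acceptable $i$ have their law conditional on $p_i$ alone. A union bound gives
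\[
\Pr(\pi\text{ is cheap}\mid\xi)\le\sum_{i\in I}g_i(p_i,N_i)\le\sum_{i\in I}\Big(b_i(p_i)+\frac{N_is_i}{4\beta}\Big)\le\frac14+\sum_{i\in I}b_i(p_i).
\]
The phantom run does not consult $\xi_i$ before reaching $i$, so the event $i\in I$ is independent of $p_i$. Therefore $\Pr(\pi\text{ is cheap})\le\frac14+\E\sum_{i\in I}\bar b_i$.

Consider consecutive visits of the phantom run to $U$, at $i$ and $i'$. If the vehicle stays in the open ball of radius $2r$ around $c$ between them, it drives for at least $D(i,i')$ inside the ball. If it leaves, it drives for at least $2\gamma r\ge D(i,i')$ inside the ball. So $I$ lies on a closed drive from $c$ of duration at most $\beta+2\gamma r\le2\beta$. Hence $\sum_{i\in I}\bar b_i\le Z^*$, as required.

\emph{The search.} Suppose that $Z\ge1/12$, and write $G_i=g_i(p_i,m_i(p_i))\in[0,1]$. Follow the computed drive, looking up to $m_i(p_i)$ times at each location $i$. Return directly to $c$ at the first vacancy, or once the $G_i$ of the completed locations sum to at least $1$. No look is made where $p_i>\beta$.

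Driving takes at most $2\beta$. Since $b_i(p_i)\ge0$, the looks at $i$ take at most $4\beta G_i$. The $G_i$ of the visited locations sum to at most $2$, so the search takes at most $10\beta$.

Given all the $p_i$, the allotted looks at $i$ find a vacancy with probability at least $(1-1/e)G_i$, independently over $i$. Let $X=\min\{1,\sum_iG_i\}$, with the sum over the whole drive. The conditional probability of success is at least $1-e^{-(1-1/e)X}\ge0.468X$. Moreover, $X\ge1-\prod_i(1-G_i)$, the $G_i$ are independent, and $\sum_i\E G_i\ge Z$. The search therefore succeeds with probability at least $0.468\,(1-e^{-1/12})>1/27$.
\end{proof}

\subsection{Proof of Lemma \ref{scouting}}
\begin{proof}
Apart from the leaves, only live requests become refused. So all proper descendants of a refused or live request are refused. Every unrefused request is live or has a live descendant. By (H2), the ancestors of a covered request are covered, and descendants are processed before their ancestors.

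Each move in Step \ref{descent} at least halves the radius, so its length is at most $16$ times the decrease in radius. The request $u$ reached from $v$ thus satisfies
\begin{equation}\label{near}
W(c_v,c_u)\le16(r_v-r_u).
\end{equation}
In particular, a success covers its trigger. Each iteration of the loop for $v$ either refuses a new request or ends the loop with conditional probability at least $1/27$. The algorithm therefore terminates almost surely.

\emph{(a)} Consider the policy that drives to the garage, serves everyone from there and returns. Its time driving, looking and parking is at most $2\Lambda$, so it is surely cheap on every root. By Lemma \ref{search}, no root is refused.

When the loop for $v$ ends, $v$ is refused, is covered, or has an unrefused child. In the last case the child is covered, by induction on the processing order, and hence so is $v$. Coverage is never lost.

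\emph{(b)} No live request is a proper descendant of another. The same holds for triggers, since a success covers its trigger and all its ancestors. For the same reason, no request is a trigger twice. In either family, the sets of proper descendants are disjoint and consist of refused requests. Now apply (H3).

\emph{(c)} Consider the moment at which $u$ becomes a site. Let $R_u$ be the total charge of the requests that are refused at this moment and have centers within $5r_u$ of $c_u$. We first show that $\beta_u\le17R_u$.

Since $u$ is live, $2r_u\le8Y_u\le8R_u$. The refused requests in the sum \eqref{budget} for $\beta_u$ contribute at most $R_u$. Assign each unrefused request $x$ in that sum to a live request $z$ that equals $x$ or descends from it. All of $K_z\subseteq K_x$ lies within $r_x+4r_u\le5r_u$ of $c_u$, and $r_z\le r_x\le r_u$. Step \ref{descent} stopped at $u$, so $r_z=r_u$.

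The requests assigned to one $z$ lie on a path toward a root. Charges double along this path, and those of the assigned requests are at most $r_u$. They sum to at most $2r_u=2r_z\le8Y_z$. The proper descendants of different live requests $z$ are disjoint, and all are counted in $R_u$. So the unrefused requests contribute at most $8R_u$, and $\beta_u\le17R_u$.

It remains to show that no request is counted in $R_u$ for two successes. Suppose that a success at $u$ precedes a success at $u'$, and that $W(c_u,c_{u'})\le5r_u+5r_{u'}$.
\begin{itemize}
\item Suppose that $r_{u'}<r_u$, so that $r_{u'}\le r_u/2$. When $u$ became a site, $u'$ was unrefused. Some live $z$ then equaled $u'$ or descended from it. It had $r_z<r_u$ and $W(c_z,c_u)\le5r_u+6r_{u'}\le8r_u$. Step \ref{descent} would not have stopped at $u$.
\item Suppose that $r_{u'}\ge r_u$, which includes the case $u'=u$. Let $v$ be the trigger of the later success. By \eqref{near},
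\[
W(c_v,c_u)+r_u\le16(r_v-r_{u'})+11r_{u'}\le16r_v .
\]
So $v$ was already covered, and the later search would not have been run.
\end{itemize}
Both cases are impossible. Hence the sum of $R_u$ over the sites is at most $R$.

\emph{(d)} Condition on our history before the pass, which fixes the hierarchy. Call $v$ \emph{costly} if $\mu(c_v,r_v)>\beta_v$. We claim that in every realization the costly requests have total charge at most $A$.

Scan them in order of nonincreasing radius. Select $v$ if the open ball of radius $2r_v$ around $c_v$ is disjoint from the balls already selected. For each costly $x$ there is a selected $v$ with $r_x\le r_v$ and $W(c_x,c_v)\le4r_v$. By \eqref{budget} and the disjointness of the balls,
\[
\sum_{x\text{ costly}}y_x\le\sum_{v\text{ selected}}\beta_v\le\sum_{v\text{ selected}}\mu(c_v,r_v)\le A .
\]

Fix a nonleaf $v$. It is refused at most once, so summing \eqref{cert} over the histories at which this happens gives
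\[
\Pr(v\text{ is refused})\le2\Pr(\pi\text{ is not cheap on }(c_v,r_v,\beta_v)).
\]
If $\pi$ is not cheap there, then $v$ is missed or costly. Multiply by $y_v$, sum over the nonleaves, and add at most $nt_0=\Delta$ for the leaves. Removing the conditioning gives (d).
\end{proof}

\subsection{Proof of Lemma \ref{time}}
\begin{proof}
Index the searches run during the pass by $\ell$. Let $H_\ell$ be the history before run $\ell$, and let $S_\ell$ indicate that the run succeeds. Let $\beta_\ell$ be its budget, and let $\rho_\ell$ be the radius of the request $v$ being processed. Set all three variables to zero if there is no run $\ell$.

The values $\beta_\ell$ and $\rho_\ell$ are determined by $H_\ell$, and $\E[S_\ell\mid H_\ell]\ge1/27$ whenever the run occurs. By Lemma \ref{scouting}(b) and (c),
\[
\E\sum_\ell\beta_\ell\le27\,\E\sum_\ell S_\ell\beta_\ell\le459\,\E R,
\qquad
\E\sum_\ell\rho_\ell\le27\,\E\sum_\ell S_\ell\rho_\ell\le108\,\E R .
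\]
By \eqref{near}, run $\ell$ and its detour take at most $10\beta_\ell+32\rho_\ell$. In expectation these times total at most $8046\,\E R$.

Let $\sigma_\ell=\E[S_\ell\mid H_\ell,\omega]$. Let $J_\ell$ be the number of times that the search stored by run $\ell$ is run in the third pass, with $J_\ell=0$ if none is stored or used. A search uses only its own observations. Given $\omega$ and the past, each repetition therefore succeeds with the same probability $\sigma_\ell$. Also, $\sigma_\ell>0$ almost surely when $S_\ell=1$. It follows that
\[
\E[\beta_\ell J_\ell]\le\E\Big[\frac{\beta_\ell S_\ell}{\sigma_\ell}\,\mathbf 1\{\sigma_\ell>0\}\Big]=\E\big[\beta_\ell\,\mathbf 1\{\sigma_\ell>0\}\big]\le\E\beta_\ell .
\]
The repetitions thus take at most $4590\,\E R$ in expectation. Parking at a site $u$ takes at most $\beta_u$, for a total of at most $17R$. Finally, $8046+4590+17=12{,}653$.
\end{proof}

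\subsection{Proof of Lemma \ref{first}}
\begin{proof}
Properties (H1), (H2) and (H4) are immediate. For a request at level $h\ge1$, call two children \emph{adjacent} if they contain customers at distance at most $t_h$. The resulting graph on the children is connected. It has a spanning tree with one edge fewer than there are children. Each edge has length at most $t_h$, which is twice the charge of a child. Taking such trees at $v$ and at all its nonleaf descendants spans $K_v$, so $\diam K_v+t_h\le2Y_v$. Rounding up at most doubles the left side, which proves (H3).

\emph{Missed requests.} The \emph{moat} of a request $v$ at level $h\ge1$ is the set of points $x$ of the network with $t_h/4<W(x,K_v)<t_h/2$. Customers outside $K_v$ are farther than $t_h$ from $K_v$, so every customer nearest to such an $x$ lies in $K_v$. The distance from $x$ to $C$ then determines $h$, and a nearest customer determines $v$. The moats are therefore disjoint.

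If $\pi$ misses $v$, it never parks within $t_h$ of $K_v$, since $r_v\ge\diam K_v+t_h$. A loop serving a customer of $K_v$ must then cross the moat twice, spending at least $t_h/2=y_v/2$ in it. Hence $M_1\le2B$.

\emph{The forest.} For each nonleaf $v$, consider the adjacency graph of its children. If all children are refused, choose a spanning tree. Otherwise choose a spanning forest with exactly one unrefused child in each tree. Realize each chosen edge by a closest pair of customers, and let $F$ consist of all these edges. At each $v$ there are at most as many edges as refused children. So $F$ has length at most $2R_1$.

By induction on the level, $K_v$ is connected in $F$ whenever $v$ is refused or live. If $v$ is neither, each of its refused children is joined to a customer of an unrefused child. A second induction shows that every customer of an unrefused request is joined to $K_z$ for some live $z$. The root is unrefused and contains all customers.
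\end{proof}

\subsection{Proof of Lemma \ref{second}}
\begin{proof}
Let $d_j$ be the distance from customer $j$ to the nearest location at which $\pi$ parks. A loop of $\pi$ carries total size at most $3$, and its length is at least $2d_j$ for each customer $j$ that it serves. Hence $\sum_ja_jd_j\le\frac32B$.

The missed requests of a representative $j$ have $t_h<d_j$, so their charges sum to at most $2d_j$. Bundles have size at least $1$. Given the first pass and the run of $\pi$, customer $j$ is thus a representative with probability at most $a_j$. Therefore $\E M_2\le2\,\E\sum_ja_jd_j\le3\,\E B$.

For a light tree with live request $z$, the vehicle parks within $16r_z$ of one of its customers. Walking to that customer, around the doubled tree and back takes at most $32r_z$ plus twice the length of the tree. Different trees have different live requests.

Split each bundle greedily into consecutive loads of size at most $1$. Any two consecutive loads have total size above $1$, so there are at most five. Let $z$ be the live request of the bundle. The vehicle parks within $16r_z$ of the representative. Each load takes at most $32r_z$ plus twice the length of the path through the bundle in list order. These paths have total length at most twice that of the heavy trees.

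By Lemma \ref{scouting}(b) and Lemma \ref{first}, the total walking time is at most
\[
32\cdot4R_1+5\cdot32\cdot4R_2+20\cdot2R_1=168R_1+640R_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Every customer belongs to a light tree or a bundle, and so is served. The policy parks only immediately after a successful look. It terminates almost surely, because each stored search almost surely has a positive probability of success given $\omega$.

By \eqref{delta}, Lemma \ref{scouting}(d), and Lemmas \ref{first} and \ref{second},
\[
\E R_1\le\Delta+2\,\E[A+2B]\le5\,\E T,\qquad \E R_2\le\Delta+2\,\E[A+3B]\le7\,\E T .
\]
The three master tours take at most $6\Delta$. By Lemmas \ref{time} and \ref{second}, the expected completion time is at most
\[
6\Delta+(12{,}653+168)\,\E R_1+(12{,}653+640)\,\E R_2\le157{,}162\,\E T .
\]
Our policy does not depend on $\pi$, so this holds for every holding policy.

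Each hierarchy has at most $n(L+1)$ requests, and $L$ is polynomial in the input size. Each request is refused at most once, so Lemma \ref{search} is called polynomially often between two actions. The conditional distributions have encoding length polynomial in the input size and the number of looks made.
\end{proof}

\subsection{Proof of Theorem \ref{robust}}
\begin{proof}
Suppose first that $D=\gamma W$. Given our history and the type, the pairs $(p_i,\theta_i)$ are independent. Apply Lemma \ref{search} separately to each type whose conditional probability is at least $1/(4k)$. There is at least one such type.

If some call returns a search, use it, setting $m_i(p)=0$ and $g_i(p,\cdot)=0$ for values $p$ that are impossible under that type. The search still takes at most $10\beta$, and it succeeds with probability at least $1/(108k)$. If all calls refuse, refuse. The ignored types have total probability at most $1/4$. A holding policy that knows the type is then cheap with conditional probability at most $3/4$. Roots are still never refused.

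Independence across locations was used only through Lemma \ref{search}. The remaining proofs therefore hold with $27$ replaced by $108k$, and with the factor $2$ in Lemma \ref{scouting}(d) replaced by $4$. The resulting ratio is at most $8\alpha k$.

For general $D$, use the policy constructed for driving times $\gamma W$. Replacing $\gamma W$ by $D$ multiplies its completion time by at most $\kappa$ and shortens the completion time of no policy.
\end{proof}

\end{appendices}
\end{document}
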